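# Feasibility of Sampled Models in Average-Reward Constrained Reinforcement Learning: Sharp Bounds for Communicating CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much data a posterior sample or the empirical model of a constrained Markov decision process (CMDP) needs before it inherits the feasibility of the true model. For communicating CMDPs with $S$ states, diameter $D$, Slater margin $\gamma$ and a polynomial number $m$ of constraints, the answer is
$$\tilde\Theta\Big(\frac{D}{\gamma^2}\min\Big\{\sqrt m,\ \sqrt S,\ \frac1\gamma\Big\}\Big)$$
observations per state-action pair. The bound of Provodin, Kaptein and Pechenizkiy (2024) is $\tilde O(D^2S/\gamma^2)$. Our upper bound holds for all constraint thresholds at once. No algorithm can recover the set of feasible thresholds from fewer observations, even with adaptive access to a simulator. When the mixing time is bounded instead of the diameter, the dependence on $m$ is only logarithmic.

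## 1. Introduction

A reinforcement learning agent often has to keep several long-run costs, such as energy, delay and wear, below given thresholds. The standard model is the CMDP (Altman, 1999). With known transitions, it is solved by a linear program (LP) over occupancy measures. With unknown transitions, the simplest approach is to solve the same LP for one estimated model, either the empirical model or a posterior draw.

This approach can fail in a way that has no unconstrained counterpart: the estimated LP may have no solution. Agarwal et al. (2022) study posterior sampling in ergodic CMDPs, where every policy collects data everywhere. For communicating CMDPs, the PSConRL algorithm of Provodin et al. (2024) explores whenever its draw is infeasible. Their Feasibility lemma (Lemma 4.4) says that $\tilde O(D^2S/\gamma^2)$ visits to each pair make the draw feasible. We ask how far this number can be reduced.

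**Our main contribution** is the sharp answer for every number of constraints. Let
$$\ell=\log(2m),\qquad \Psi=\min\big\{\sqrt{\ell m},\ \sqrt{\ell S},\ \ell/\gamma,\ S\big\}.$$
The required number of visits is $\tilde\Theta(D\Psi/\gamma^2)$. This is also the minimax rate, per pair, for learning which thresholds are feasible.

| Result | CMDP class | Method | Samples per pair |
|---|---|---|---|
| Provodin et al. (2024) | communicating | posterior draw | $\tilde O(D^2S/\gamma^2)$ |
| Theorem 4.1(a) | communicating | draw or empirical model | $\tilde O(D\Psi/\gamma^2)$ |
| Theorem 4.1(b) | mixing time $T_M$ | draw or empirical model | $\tilde O(T_M\ell/\gamma^2)$ |
| Theorem 4.2(a), one threshold | communicating | draw or empirical model | $\tilde\Omega(D\Psi/\gamma^2)$ |
| Theorem 4.2(b), all thresholds | communicating | any algorithm | $\tilde\Omega(D\Psi/\gamma^2)$ on average |

*Table 1. The hidden logarithms do not involve $m$. A term for the weight of the prior is omitted.*

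The closest sample complexity results treat one constraint (Vaswani et al., 2022; Wei et al., 2025). Their extension to several constraints in the discounted setting takes a union bound over a grid of Lagrange multipliers and pays a factor $m$ (arXiv:2503.06751). For feasibility, we show that the price of $m$ constraints is $\log m$ under a mixing bound and up to $\sqrt m$ under a diameter bound. With many constraints and many states, the rate in the communicating case becomes cubic in $1/\gamma$.

Section 2 sets up the problem, and Section 3 constructs the hard instances. Section 4 states the theorems and key lemmas. Section 5 discusses related work, and Section 6 concludes. Complete proofs are in Appendix A.

## 2. Problem formulation

### 2.1 Constrained Markov decision processes

There are $S$ states, $A$ actions, a transition kernel $p$, and known costs $c_1,\dots,c_m:\mathcal S\times\mathcal A\to[0,1]$. An objective can be included as one more cost with its own threshold.

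For a pair $z=(s,a)$ and a function $f$ on states, write $p_zf=\sum_{s'}p(s'|z)f(s')$. We regard both $pf$ and $f$ as functions of $z$, and write $sp(f)=\max f-\min f$. Throughout, $C$ denotes a sufficiently large absolute constant that may change between occurrences.

**Linear programming and the margin.** The set $\mathcal M(p)$ of occupancy measures consists of the distributions $\mu$ on pairs with $\langle\mu,pf-f\rangle=0$ for all $f$. Let $J(c;p)=\min_{\mu\in\mathcal M(p)}\langle\mu,c\rangle$. For a probability vector $\lambda$, let $c_\lambda=\sum_i\lambda_ic_i$. The *margin* of a threshold vector $\tau\in\mathbb R^m$ is
$$\Gamma(p,\tau)=\max_{\mu\in\mathcal M(p)}\min_i\big(\tau_i-\langle\mu,c_i\rangle\big)=\min_\lambda\big(\langle\lambda,\tau\rangle-J(c_\lambda;p)\big).\tag{1}$$
The second equality is the minimax theorem. The LP is feasible exactly when $\Gamma(p,\tau)\ge0$. Slater's condition with constant $\gamma$ gives $\Gamma(p,\tau)\ge\gamma$.

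**Communicating CMDPs.** The diameter is the maximum, over two distinct states, of the least expected time needed to travel from the first to the second. We use the following standard fact (Puterman, 1994; Bartlett and Tewari, 2009). If $p$ has diameter at most $D$ and $c$ takes values in $[0,1]$, there is an optimal bias $h_c$ with $sp(h_c)\le D$ such that
$$\Delta_c:=c-J(c;p)+ph_c-h_c\quad\text{satisfies}\quad\min_a\Delta_c(s,a)=0\ \text{ for every }s.\tag{2}$$
We fix one such $h_c$ for each $c$, with $h_0=0$ for the zero cost.

### 2.2 The learning problem

The true kernel $p$ is fixed and unknown. Data may be collected adaptively, from a simulator or along a trajectory, and collection stops at a time when every pair has at least $N$ observations. The *sampled model* $\tilde p$ is one of the following:

- the empirical kernel, in which case we set $\alpha=0$;
- a posterior draw under independent Dirichlet priors whose parameters sum to at most $\alpha$ in each row.

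A set of thresholds is *$\gamma$-correct* if it contains every $\tau$ with $\Gamma(p,\tau)\ge\gamma$ and no $\tau$ with $\Gamma(p,\tau)\le-\gamma$. Finding such a set amounts to estimating the Pareto front of the $m$ costs to accuracy $\gamma$ in each coordinate.

### 2.3 Assumptions

**Assumption 2.1.** The kernel $p$ has diameter at most $D$.

The next assumption is used only for the comparison with the ergodic case.

**Assumption 2.2.** For every stationary policy $\pi$, with transition matrix $P_\pi$, and every $f$, we have $sp(f)\le H\,sp(f-P_\pi f)$.

If every stationary policy has mixing time at most $T_M$, this holds with $H=2T_M$. Indeed, $f$ equals $\sum_{t\ge0}P_\pi^t(f-P_\pi f)$ up to a constant, and $P_\pi^{T_M}$ contracts spans by a factor $1/2$.

## 3. A hard family of communicating CMDPs

### 3.1 Description of the family

In this section costs take values in $[-1,1]$. The map $c\mapsto(1+c)/2$, applied to costs and thresholds, returns them to $[0,1]$ and halves all margins.

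**Hadamard vectors.** Let $b\ge2$ be a power of two, let $r\ge1$ be an integer, and put $d=rb$ and $\beta=b^{-1/2}$. Split $d$ coordinates into $r$ blocks of size $b$. Let $\mathcal V\subset\{\pm1\}^d$ consist of the $(2b)^r$ vectors in which every block is plus or minus a row of a fixed $b\times b$ Hadamard matrix. Then
$$[-\beta,\beta]^d\subset\operatorname{conv}\mathcal V.\tag{3}$$
To see this, expand $f\in[-\beta,\beta]^b$ in the Hadamard rows. The coefficients have $\ell_2$ norm $\|f\|_2/\sqrt b\le\beta$, and hence $\ell_1$ norm at most $1$. This proves (3) for one block. The general case follows because the convex hull of a product is the product of the convex hulls.

**Example 3.1.** Fix a depth $t\ge0$ and put
$$W=\frac{D}{32\beta},\qquad\theta=\frac{192\gamma}{\beta},$$
assuming $W\ge\max\{1,t\}$ and $\theta\le1$. For $\sigma\in\{\pm1\}^{d/2}$, write $\bar\sigma=(\sigma_1,-\sigma_1,\sigma_2,-\sigma_2,\dots)$. The CMDP has four parts.

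1. A *main tree* is a complete binary tree of depth $t$, traversed downwards by deterministic moves. Each leaf has one *exit* action and $A-1$ actions called *arms*, so there are $n=2^t(A-1)$ arms. Arm $j$ stays at its leaf with probability $1-1/W$ and moves to waiting state $x$ with probability $q_j(x)/W$. Here $q_j=(\mathbf 1+\theta\bar\sigma_j)/d$ for an unknown $\sigma_j\in\{\pm1\}^{d/2}$.
2. Each *waiting state* $x\in\{1,\dots,d\}$ has an exit action and a *wait* action. Waiting moves to the main root with probability $1/W$ and otherwise stays at $x$.
3. Every exit leads to a *delay state*. This state moves to the root of the service tree with probability $2/D$ and otherwise stays where it is.
4. The *service tree* is a balanced binary tree with deterministic moves. Its $d+1$ leaves are identified with the waiting states and the main root.

Surplus actions are copies of existing ones. The *service states* are the delay state and the $d$ internal nodes of the service tree. The *service pairs* are the exits and all pairs at service states.

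For each $v\in\mathcal V$ there is a *Hadamard cost*. It equals $v_x$ for waiting at $x$, $1$ on service pairs, and $0$ elsewhere.

### 3.2 Why communicating CMDPs need more data

Here is the informal picture. The service route keeps the diameter below $D$, but taking it costs about $D$ in every constraint. A policy that avoids it therefore evolves on the longer time scale $W\asymp D\sqrt b$.

With $N$ observations, an arm leaves its leaf about $N/W$ times, so $q_j$ is known to $\ell_1$ accuracy about $\sqrt{dW/N}$. By (3), some constraint detects a fraction $\beta$ of this error. Correcting the error through the service route costs a fraction $D/W\asymp\beta$ as well. The margin is therefore uncertain by $\beta\sqrt{dW/N}$, which falls below $\gamma$ only when $N\gtrsim Dr\sqrt b/\gamma^2$.

The example also shows that a feasible policy can have bias span of order $W\gg D$. The proof of the Feasibility lemma in Provodin et al. (2024) bounds that span by $D$, so this step does not hold in general. Their conclusion survives, because (1) lets one work with the optimal biases $h_{c_\lambda}$ instead. Our analysis does the same.

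## 4. Sample bounds

**Theorem 4.1.** *Let $\gamma,\eta\in(0,1)$ and $L=\log(2SA/(\gamma\eta))$, and let Assumption 2.1 hold. Suppose that either*

*(a) $N\ge C\big(L^3D\Psi/\gamma^2+L\alpha D/\gamma\big)$, or*

*(b) Assumption 2.2 holds and $N\ge C\big(L^3H\ell/\gamma^2+\alpha H/\gamma\big)$.*

*Then, with probability at least $1-\eta$,*
$$\sup_\tau|\Gamma(\tilde p,\tau)-\Gamma(p,\tau)|\le\gamma/2.$$
*In particular, the set of thresholds that are feasible for $\tilde p$ is $\gamma$-correct.*

**Theorem 4.2.** *Let $A\ge2$, $\min\{S,m,1/\gamma\}\ge C$ and $D\ge32\log_2S$. Consider CMDPs with at most $S$ states, at most $A$ actions, $m$ constraints and diameter at most $D$. There is an integer*
$$N_0\ge\frac{D\Psi}{C\gamma^2\log S}$$
*with the following properties.*

*(a) Suppose $\alpha\le\gamma N_0/(CD)$ and every pair is observed exactly $N_0$ times. For some such CMDP and some $\tau$ with $\Gamma(p,\tau)\ge\gamma$, the sampled model has $\Gamma(\tilde p,\tau)\le-\gamma$ with probability at least $9/10$.*

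*(b) Suppose $m\ge C\log(SA)$. For every algorithm that makes at most $SAN_0/16$ adaptive simulator queries, there is such a CMDP on which its output is $\gamma$-correct with probability at most $1/20$.*

**Remark 4.3.** In the bound $D^2S/\gamma^2$, one factor $D$ can always be removed. The factor $S$ is needed, up to logarithms, in any bound valid for all $m$, since $\Psi\asymp S$ when $m=2^S$. For polynomially many constraints it can be replaced by $\min\{\sqrt m,\sqrt S,1/\gamma\}$ and no further. Theorem 4.2(a) also shows that relaxing every threshold by less than $\gamma$ does not restore feasibility.

### 4.1 Key lemmas

The first lemma collects standard Bernstein bounds in a form that covers both kinds of sampled model.

**Lemma 4.4 (Concentration lemma).** *Fix a pair $z$ and a finite set $\Phi$ of functions bounded in absolute value by $B$. Let $\kappa=C\min\{\log(2|\Phi|/\eta),\,S\log(2S/\eta)\}$. With probability at least $1-\eta$, every $\phi\in\Phi$ satisfies*
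$$|(\tilde p_z-p_z)\phi|\le\sqrt{\frac{\kappa\min\{p_z\phi^2,\ \tilde p_z\phi^2\}}N}+\frac{(\kappa+C\alpha)B}N .$$

The next lemma is the main step of the upper bound, and it is deterministic. Write $\delta_k=2^{-k}$, and for $z=(s,a)$ let $V_z(f)=\tilde p_z\big[(f-f(s))^2\big]$.

**Lemma 4.5 (Chaining lemma).** *Let $c$ and $c^0=0,c^1,\dots,c^K$ be costs with values in $[0,1]$ and $\|c^k-c\|_\infty\le\delta_k$. Put $f_k=h_{c^k}-h_{c^{k-1}}$. Suppose that for $1\le k\le K$ there are $B_k>0$ and $\epsilon_k,\zeta_k\ge0$ with $sp(f_k)\le B_k$ and*
$$|(\tilde p_z-p_z)f_k|\le\sqrt{\epsilon_kV_z(f_k)/B_k}+\epsilon_k+\zeta_k\quad\text{for all }z.$$
*Then*
$$|J(c;\tilde p)-J(c;p)|\le2\delta_K+\sum_{k=1}^K\big(8\sqrt{\epsilon_k\delta_k}+7K\epsilon_k+2\zeta_k\big).$$

The last two lemmas concern Example 3.1.

**Lemma 4.6 (Certificate lemma).** *Let $c$ equal $1$ on service pairs, $0$ on moves of the main tree, $u_j$ on arm $j$, and $f_x$ for waiting at $x$. Suppose $\|f\|_\infty\le\beta$, and let $|g|\le3\beta/4$. Define $h$ to be:*

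- *$ig$ at depth $i$ of the main tree;*
- *$W(f_x-g)$ at waiting state $x$;*
- *$D/16$ at the delay state, and $-D/16$ at the other service states.*

*Then $|h|\le D/16$. The residual $c-g+ph-h$ is zero on main-tree moves and waiting pairs, and nonnegative on service pairs. On arm $j$ it equals $u_j+\langle q_j,f\rangle-(2+t/W)g$.*

**Lemma 4.7 (Information lemma).** *Let $d\ge C$ and $N_0=\lfloor Wd/(640\theta^2)\rfloor$. Let the $\sigma_j$ be independent and uniform, and fix an algorithm that makes at most $nN_0$ adaptive queries. There is an arm $j$ such that every estimate of $\sigma_j$ from these data has more than $d/8$ wrong coordinates with probability at least $19/20$.*

### 4.2 Proof sketch

By (1), Theorem 4.1 amounts to estimating $J(c_\lambda;p)$ uniformly in $\lambda$. At scale $\delta$, the relevant functions have complexity about $\min\{m,S,\ell/\delta^2\}$. The obstacle to chaining is that, under a diameter bound, arbitrarily close costs can have biases that differ by order $D$.

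Lemma 4.5 overcomes this by showing that the difference still has mean squared increment of order $D\delta$ under the occupancy measures that matter. The required sample size is then
$$\frac D{\gamma^2}\max_{\gamma\le\delta\le1}\ \delta\min\{m,S,\ell/\delta^2\}\ \lesssim\ \frac{D\Psi}{\gamma^2}.$$
Under Assumption 2.2, $D\delta$ improves to $H\delta^2$, which cancels the growth of the complexity.

Example 3.1 attains the maximum at $\delta\asymp\beta$. Lemma 4.7 shows that some arm remains poorly estimated, and Lemma 4.6 converts this into an error in the margin.

## 5. Related work

For one cost, the optimality of the empirical model is known in the discounted setting (Azar et al., 2013) and the average-reward setting (Zurek and Chen, 2025). Our use of stationarity to sum variances follows the total-variance idea of Azar et al. The constrained results cited in the introduction also produce policies, whereas ours concern the feasibility and value of the LP.

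Optimistic algorithms avoid infeasibility by searching over a set of models (Singh et al., 2020; Chen et al., 2022). For weakly communicating CMDPs, Yu, Baek and Lee (2026) establish strong duality, and Yu, Bae and Lee (2026) give an efficient algorithm with $\tilde O(\sqrt T)$ regret. These works address regret, which we do not study here.

The tree of independently perturbed arms and its analysis by Fano's inequality come from the reward-free lower bound of Jin et al. (2020). For episodic multi-objective problems, Wu et al. (2021) and Miryoosefi and Jin (2022) obtain bounds with a factor $\min\{m,S\}$. Our rate relies on measuring error separately in each bounded cost. If all bounded linear combinations of the costs had to be handled, $S$ indicator costs would already generate every state-dependent reward.

Chaining is due to Dudley (1967), and the sampling argument for covering a convex hull is due to Maurey (see Pisier, 1981). To our knowledge, two ingredients are new: the variance bound for differences of optimal biases, and the combination of Hadamard costs with a costly shortcut.

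## 6. Conclusion

A sampled model of a communicating CMDP becomes reliably feasible after $\tilde\Theta(D\Psi/\gamma^2)$ observations per pair. At that point it recovers the whole set of feasible thresholds, and no method does so with substantially less data. The polynomial dependence on the number of constraints disappears under a mixing bound. This gives a quantitative sense in which feasibility is harder for communicating CMDPs than for ergodic ones.

Our lower bound for arbitrary algorithms concerns all thresholds at once, and does not exclude a faster adaptive test for one threshold fixed in advance. We also leave open the optimal number of steps when the data must come from a single trajectory.

## A. Omitted details for Section 4

### A.1 Proof of Theorem 4.1

Let $K=\lceil\log_2(8/\gamma)\rceil$, so that $\gamma/16<\delta_K\le\gamma/8$ and $K\le CL$.

**Covering the costs.** The family $\{c_\lambda\}$ has two covers of radius $\delta$ in the sup norm.

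- An $\ell_1$ net of the simplex gives a cover of size at most $(3/\delta)^m$.
- Let $n_\delta=\lceil\log(2SA)/\delta^2\rceil$. By Hoeffding's inequality, the average of $n_\delta$ costs drawn independently from $\lambda$ is within $\delta$ of $c_\lambda$ with positive probability. Such averages give a cover of size at most $m^{n_\delta}$.

Let $\mathcal C_0=\{0\}$, and for $k\ge1$ let $\mathcal C_k$ be the smaller of the two covers at radius $\delta_k$. Define
$$\mathcal F_k=\{h_c-h_{c'}:\ c\in\mathcal C_k,\ c'\in\mathcal C_{k-1},\ \|c-c'\|_\infty\le3\delta_k\}.$$
These sets do not depend on the data, and $\log|\mathcal F_k|\le CL\min\{m,\ell/\delta_k^2\}$.

**Bounding the spans.** In case (a), every $f\in\mathcal F_k$ has span at most $B_k=2D$.

In case (b), let $f=h_c-h_{c'}\in\mathcal F_k$. Since $J(\cdot\,;p)$ is $1$-Lipschitz, (2) gives
$$|(pf-f)-(\Delta_c-\Delta_{c'})|\le6\delta_k.\tag{4}$$
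At each state, an action with $\Delta_c=0$ has $pf-f\le6\delta_k$, and an action with $\Delta_{c'}=0$ has $pf-f\ge-6\delta_k$. Mixing these two actions state by state gives a stationary policy $\pi$ with $|P_\pi f-f|\le6\delta_k$. By Assumption 2.2, we may take $B_k=12H\delta_k$.

**Applying the lemmas.** For every $z=(s,a)$ and every $k$, apply Lemma 4.4 to $\Phi=\{f-f(s):f\in\mathcal F_k\}$ with failure probability $\eta/(SAK)$. All these bounds hold together with probability at least $1-\eta$.

On this event, fix any $\lambda$ and choose $c^k\in\mathcal C_k$ within $\delta_k$ of $c_\lambda$. The hypotheses of Lemma 4.5 hold with
$$\epsilon_k=\frac{CLB_k}N\min\{m,S,\ell/\delta_k^2\},\qquad\zeta_k=\frac{C\alpha B_k}N.$$
Using $\min\{x,y\}\le\sqrt{xy}$ and $\gamma/16\le\delta_k\le1$, we get $\delta_k\min\{m,S,\ell/\delta_k^2\}\le16\Psi$. Hence $\epsilon_k\delta_k\le CLD\Psi/N$ in case (a). In case (b), $\epsilon_k\delta_k\le CLH\ell/N$ and $\sum_kB_k\le12H$.

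Put $\rho=1/100$. In either case, the assumed bound on $N$ gives
$$\epsilon_k\delta_k\le\frac{\rho^2\gamma^2}{K^2},\qquad\epsilon_k\le\frac{16\rho^2\gamma}{K^2},\qquad\sum_k\zeta_k\le\rho\gamma.$$
Lemma 4.5 now yields
$$|J(c_\lambda;\tilde p)-J(c_\lambda;p)|\le\gamma/4+(10\rho+112\rho^2)\gamma\le\gamma/2$$
for all $\lambda$. The theorem follows from (1). ∎

### A.2 Proof of Theorem 4.2

**Choice of parameters.** Set
$$r=\min\Big\{\lfloor S/16\rfloor,\ \max\big\{1,\lfloor\log(m/2)/\log S\rfloor\big\}\Big\},$$
and let $b$ be the largest power of two not exceeding $\min\{S/(8r),\ m/4,\ (192\gamma)^{-2}\}$. Then $b\ge2$, $\theta\le1$ and $d\le S/8$. Also $d\ge\frac12\min\{S/8,m/4,(192\gamma)^{-2}\}$, so $d$ exceeds any required constant.

There are at most $m/2$ Hadamard costs. For $r=1$ this follows from $b\le m/4$, and for $r\ge2$ it follows from $(2b)^r\le S^r\le m/2$. We repeat costs if needed to have exactly $m$ in total.

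Since $r\ge1$ and $r\ge\min\{S,\ell/\log S\}/C$,
$$\beta d=r\sqrt b\ \ge\ \frac1C\min\{\sqrt{rS},\ r\sqrt m,\ r/\gamma\}\ \ge\ \frac\Psi{C\log S}.$$
The integer $N_0$ of Lemma 4.7 satisfies $N_0\ge D\beta d/(C\gamma^2)$, so it is as large as claimed.

We always take $2^t\le S/4$. Then there are at most $2^{t+1}+2d\le S$ states, and $W\ge\log_2S\ge\max\{1,t\}$. From any state, the delay state can be reached in $\log_2S+1$ steps. It is left after $D/2$ steps on average, and any target is then at most $2\log_2S$ steps away. So the diameter is at most $D$.

We work with costs in $[-1,1]$, so the margins to be established are $\pm2\gamma$.

**Part (a).** Take $t=0$ and two actions, so that there is one arm $z_0$, with distribution $q$. Use the Hadamard costs with thresholds $\tau_v=\langle q,v\rangle/2+2\gamma$. The policy that never exits puts mass $1/2$ on the arm and mass $q(x)/2$ on waiting at $x$. Hence $\Gamma(p,\tau)\ge2\gamma$.

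Let $y_x=W\tilde p(x|z_0)-q(x)$. Estimate the $i$th coordinate of $\sigma$ by the sign of $\tilde p(2i-1|z_0)-\tilde p(2i|z_0)$. This estimate uses only the $N_0$ observations of the arm and independent randomness. A wrong sign forces $|y_{2i-1}|+|y_{2i}|\ge2\theta/d$. By Lemma 4.7 and averaging, there is a fixed $\sigma$ for which, with probability at least $19/20$,
$$\|y\|_1\ge\theta/4=48\gamma/\beta.\tag{5}$$

Put $f=\beta\operatorname{sign}(y)$ and $g=\langle q,f\rangle/2+6\gamma$. Then $|g|\le\beta/2+\beta/32\le3\beta/4$. By (3), $f=\sum_v\lambda_vv$ for a probability vector $\lambda$. Take $h$ from Lemma 4.6 for the cost $c_\lambda$. Under $p$, the residual is $-12\gamma$ on the arm and nonnegative elsewhere.

We now replace $p$ by $\tilde p$. Let $\phi_0$ equal $h$ on service states and $0$ elsewhere. Since $h$ vanishes at the main root, (5) gives
$$(\tilde p_{z_0}-p_{z_0})h=\sum_xy_x(f_x-g)+\tilde p_{z_0}\phi_0\ \ge\ \tfrac\beta4\|y\|_1+\tilde p_{z_0}\phi_0\ \ge\ 12\gamma+\tilde p_{z_0}\phi_0.$$

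The function $\phi_0$ is deterministic and $p_{z_0}\phi_0^2=0$. For any other pair $z=(s,a)$, the function $\phi=h-h(s)$ is independent of $\tilde p_z$, because $h$ depends only on the arm's row. It satisfies $|\phi|\le D/8$. It also satisfies $p_z\phi^2\le D$ at waiting pairs and at the delay state, since these move with probability at most $32/D$. At a pair with a deterministic successor $s'$, we use $\phi=h-h(s')$ instead, for which $p_z\phi^2=0$.

Apply Lemma 4.4 to each of the at most $4d+4$ pairs. With probability at least $19/20$, both $|\tilde p_{z_0}\phi_0|$ and every $|(\tilde p_z-p_z)h|$ with $z\ne z_0$ are at most
$$C\sqrt{\frac{D\log d}{N_0}}+\frac{CD(\log d+\alpha)}{N_0}\le2\gamma.$$
The last inequality uses $N_0\ge D\sqrt d/(C\gamma^2)$, the fact that $d$ is large, and the hypothesis on $\alpha$.

Thus, with probability at least $9/10$, we have $c_\lambda-g+\tilde ph-h\ge-2\gamma$ at every pair. Integrating against any $\mu\in\mathcal M(\tilde p)$ gives
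$$J(c_\lambda;\tilde p)\ge g-2\gamma=\langle\lambda,\tau\rangle+2\gamma.$$
By (1), $\Gamma(\tilde p,\tau)\le-2\gamma$.

**Part (b).** Take $S/8<2^t\le S/4$, so that $SA/16\le n\le SA$. Give each arm a binary address of length $w=\lceil8\log n\rceil$, with pairwise Hamming distances at least $w/4$. A greedy choice works, because a ball of radius $w/4$ contains at most a fraction $e^{-w/8}$ of all words.

For each position $i$ and bit $e$, add an *address cost*. It equals $1$ on service pairs and on arms whose $i$th bit differs from $e$, and $0$ elsewhere. There are $2w\le m/2$ such costs.

Let the $\sigma_j$ be independent and uniform, and let $j$ be the arm given by Lemma 4.7. For $\xi\in\{\pm1\}^{d/2}$, define $\lambda(\xi)$ as follows. Half of its weight represents $\beta\bar\xi$ through (3). The other half is uniform on the $w$ address costs that vanish on arm $j$.

In the notation of Lemma 4.6, $c_{\lambda(\xi)}$ has $f=\beta\bar\xi/2$, $u_j=0$, and $u_{j'}\ge1/8$ for $j'\ne j$. Writing $\operatorname{dist}$ for Hamming distance, every arm $j'$ satisfies
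$$\langle q_{j'},f\rangle=96\gamma\big(1-4\operatorname{dist}(\sigma_{j'},\xi)/d\big)\in[-96\gamma,96\gamma].$$

Apply Lemma 4.6 with $g=\langle q_j,f\rangle/(2+t/W)$. Since $192\gamma\le1/8$, all residuals are nonnegative. They vanish on the recurrent pairs of the policy that always goes to arm $j$ and never exits. Hence
$$J(c_{\lambda(\xi)};p)=\frac{96\gamma}{2+t/W}\Big(1-\frac{4\operatorname{dist}(\sigma_j,\xi)}d\Big).\tag{6}$$

Suppose the output $\mathcal T$ is $2\gamma$-correct, and let $\hat J(\lambda)=\inf_{\tau\in\mathcal T}\langle\lambda,\tau\rangle$. By (1), $\hat J(\lambda)\ge J(c_\lambda;p)-2\gamma$. If $\mu$ is optimal for $c_\lambda$, then the vector $(\langle\mu,c_i\rangle+2\gamma)_i$ belongs to $\mathcal T$, so $\hat J(\lambda)\le J(c_\lambda;p)+2\gamma$.

Let $\hat\sigma$ maximize $\hat J(\lambda(\xi))$ over $\xi$. Since $t\le W$, equation (6) gives $128\gamma\operatorname{dist}(\sigma_j,\hat\sigma)/d\le4\gamma$. So $\hat\sigma$ has at most $d/32$ wrong coordinates. By Lemma 4.7, this has probability at most $1/20$ on average over the instances, and therefore on at least one of them. ∎

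### A.3 Proof of the Chaining lemma (Lemma 4.5)

For $\mu\in\mathcal M(\tilde p)$, define
$$X=\langle\mu,c\rangle-J(c;p),\qquad a_k=\langle\mu,\Delta_{c^k}\rangle\ge0,\qquad e_k=\langle\mu,|(\tilde p-p)f_k|\rangle,\qquad E=\sum_{k=1}^Ke_k.$$
By (2) and the stationarity of $\mu$ under $\tilde p$,
$$\langle\mu,c^k\rangle-J(c^k;p)-a_k=\langle\mu,(\tilde p-p)h_{c^k}\rangle.$$
Since $h_{c^k}=f_1+\dots+f_k$ and $\|c^k-c\|_\infty\le\delta_k$, it follows that
$$|X-a_k|\le2\delta_k+E\qquad(0\le k\le K).\tag{7}$$

Call $\mu$ *admissible* if $X\le2\delta_K+E$. For admissible $\mu$, (7) gives
$$|X|\le2\delta_K+E,\qquad a_k\le2\delta_k+2\delta_K+2E.\tag{8}$$

**Bounding $E$ for admissible $\mu$.** Add a constant to $f_k$ so that $|f_k|\le B_k/2$. This changes neither $V(f_k)$ nor $e_k$. Stationarity, applied to $f_k^2$, gives
$$\langle\mu,V(f_k)\rangle=2\big\langle\mu,f_k\cdot(f_k-\tilde pf_k)\big\rangle\le B_k\langle\mu,|\tilde pf_k-f_k|\rangle.$$
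Inequality (4) uses only (2), so $|pf_k-f_k|\le\Delta_{c^k}+\Delta_{c^{k-1}}+6\delta_k$. Together with (8), this yields
$$\langle\mu,V(f_k)\rangle\le B_k(a_k+a_{k-1}+6\delta_k+e_k)\le B_k(16\delta_k+5E).$$
Average the hypothesis of the lemma over $\mu$, and apply Jensen's inequality and then the AM-GM inequality:
$$e_k\le\sqrt{\epsilon_k(16\delta_k+5E)}+\epsilon_k+\zeta_k\le4\sqrt{\epsilon_k\delta_k}+\frac E{2K}+\frac{7K}2\epsilon_k+\zeta_k.$$
Summing over $k$ gives $E\le\sum_k(8\sqrt{\epsilon_k\delta_k}+7K\epsilon_k+2\zeta_k)$. Let $R$ denote the bound claimed in the lemma. By (8), every admissible $\mu$ has $|X|\le R$.

**The upper deviation.** At each state choose an action with $\Delta_{c^K}=0$. Let $\mu$ be any stationary occupancy measure of this policy under $\tilde p$. Then $a_K=0$, so $\mu$ is admissible by (7). Hence $J(c;\tilde p)-J(c;p)\le X\le R$.

**The lower deviation.** If $J(c;\tilde p)<J(c;p)$, a minimizer $\mu\in\mathcal M(\tilde p)$ has $X<0$ and is therefore admissible. Hence $J(c;\tilde p)-J(c;p)=X\ge-R$. ∎

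### A.4 Auxiliary lemmas

**Proof of Lemma 4.4.** Drop the index $z$. Let $\hat p$ be the empirical row and $\bar p$ the posterior mean. For the empirical model, put $\tilde p=\bar p=\hat p$. In both cases $\|\bar p-\hat p\|_1\le2\alpha/N$.

We first show that, for a fixed $\psi$ and for $(P,Q)$ equal to $(p,\hat p)$ or $(\bar p,\tilde p)$, with probability at least $1-2e^{-x}$,
$$|(Q-P)\psi|\le\sqrt{\epsilon\,P\psi^2}+\epsilon\|\psi\|_\infty,\qquad\epsilon=Cx/N.\tag{9}$$

For $(p,\hat p)$, view the observations of the pair as an i.i.d. sequence. Its sample means form a reverse martingale. By Doob's inequality, the Bernstein bound at sample size $N$ holds simultaneously at all larger sizes, which covers adaptive collection.

For $(\bar p,\tilde p)$, condition on the data. Then $\tilde p$ is Dirichlet with parameter $\nu\bar p$ for some $\nu\ge N$. Write $\tilde p=G/\sum_sG_s$ with independent Gamma variables $G_s$ of shape $\nu\bar p(s)$. The sum is independent of $\tilde p$, so $\mathbb E[G/\nu\mid\tilde p]=\tilde p$. For $\psi_0=\psi-\bar p\psi$ and $|u|\,\|\psi_0\|_\infty<\nu$, Jensen's inequality gives
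$$\log\mathbb E\,e^{u\tilde p\psi_0}\le-\sum_s\nu\bar p(s)\log\big(1-u\psi_0(s)/\nu\big)\le\frac{u^2\,\bar p\psi_0^2}{2\nu\,(1-|u|\,\|\psi_0\|_\infty/\nu)}.$$
This is Bernstein's moment condition, and (9) follows.

Next we obtain (9) simultaneously for all $\psi\in\{\phi,\phi^2:\phi\in\Phi\}$, in whichever of two ways gives the smaller $\epsilon$.

- A union bound gives $\epsilon=C\log(2|\Phi|/\eta)/N$.
- Applying (9) to the $S$ indicator functions and summing by Cauchy-Schwarz gives it for every $\psi$, with $\epsilon=CS\log(2S/\eta)/N$.

Taking $\psi=\phi^2$ in (9) and using $P\phi^4\le B^2P\phi^2$ gives
$$|Q\phi^2-P\phi^2|\le\tfrac12P\phi^2+\tfrac32\epsilon B^2.$$
So the second moments of $\phi$ under $p,\hat p,\bar p,\tilde p$ agree up to constant factors and an additive $C(\epsilon+\alpha/N)B^2$. Now add the two instances of (9) with $\psi=\phi$ to the bound $|(\bar p-\hat p)\phi|\le2\alpha B/N$. The lemma follows, since $\sqrt{\epsilon(\epsilon+\alpha/N)}\le\epsilon+\alpha/N$. ∎

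**Proof of Lemma 4.6.** Since $t\le W$, we have $|h|\le2W\beta=D/16$. The residuals are as follows.

- On a main-tree move, the residual is $-g+g=0$.
- For waiting at $x$, it is $f_x-g-h(x)/W=0$.
- On arm $j$, it is $u_j-g+\big(W\langle q_j,f\rangle-Wg-tg\big)/W$, as claimed.
- An exit moves to a maximum of $h$, and a service-tree move starts at a minimum of $h$. Their residuals are at least $1-g>0$.
- At the delay state, it is $1-g-(2/D)(D/8)=3/4-g\ge0$. ∎

**Proof of Lemma 4.7.** The row of any arm has $\chi^2$ divergence $\theta^2/W$ from the same row with $q_j$ uniform, so its Kullback-Leibler divergence from that row is at most $\theta^2/W$. The other rows do not depend on the $\sigma_j$. By independence and the chain rule for mutual information,
$$\sum_jI(\sigma_j;\text{data})\le I(\sigma_1,\dots,\sigma_n;\text{data})\le nN_0\theta^2/W\le nd/640.$$
So some arm has $I(\sigma_j;\text{data})\le d/640$.

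The distance-based Fano inequality (Duchi and Wainwright, 2013) states that if every ball of a given radius has uniform mass at most $\pi$, then any estimate lies within that radius of $\sigma_j$ with probability at most $\big(I(\sigma_j;\text{data})+\log2\big)/\log(1/\pi)$. By Hoeffding's inequality, balls of radius $d/8$ in $\{\pm1\}^{d/2}$ have mass at most $e^{-d/16}$. The probability is therefore at most $1/40+16\log2/d\le1/20$. ∎
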